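# Tight Worst-Case Rates for LMO-based Momentum with a Constant Correction Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods built on a Linear Minimization Oracle (LMO) improve from the $K^{-1/4}$ rate to the $K^{-1/3}$ rate when the momentum is corrected by a Hessian-vector product or a gradient difference. Khirirat et al. (2025) multiply this correction by a factor $\beta$ and ask for a tight analysis in $\beta$. We give one for the random-point Hessian correction and for the gradient-difference correction. We assume constant tuning parameters, standard smoothness, and bounded gradient and Hessian variance. In every fixed norm and for every $\beta\in[0,1]$, the optimally tuned worst-case average gradient norm is

$$\Theta\big(\min\{K^{-1/4},\ \beta^{-1}K^{-1/3}\}\big),$$

uniformly in $\beta$. Damping the correction therefore costs a factor $\beta^{-3}$ in samples, until its benefit disappears at $\beta\asymp K^{-1/12}$. For the sign and Muon oracles in dimension at least four, we determine the rate for all $\beta\in[0,3]$, even for the best iterate. There $\beta$ is replaced by $\min\{\beta,2-\beta\}$, and the rate is $K^{-1/4}$ once $\beta\ge2$. The lower bounds rest on a ratchet that turns symmetric noise into steady uphill motion.

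## 1 Introduction

Normalized momentum, sign momentum and Muon all move to the point of a norm ball that is least aligned with a momentum vector (Pethick et al., 2025; Kovalev, 2025). With Polyak momentum, they reach gradient norm $\mathcal O(K^{-1/4})$ after $K$ stochastic steps. Khirirat et al. (2025) add an estimate $D_{k+1}$ of the change in the gradient:

$$m_{k+1}=(1-\alpha)m_k+\beta D_{k+1}+\alpha\nabla f_{\xi_{k+1}}(x_{k+1}).$$

They prove the $\mathcal O(K^{-1/3})$ rate in arbitrary norms for the full correction $\beta=1-\alpha$. Their best experimental results, however, come from treating $\beta$ as a free parameter. They leave the choice of $\beta$, and a tight analysis, open.

The usual proof compares $m_k$ with $\nabla f(x_k)$. When $\beta\ne1-\alpha$, this comparison produces a bias of order $|1-\alpha-\beta|\,\eta/\alpha$, where $\eta$ is the stepsize. That suggests that the fast rate survives only very close to $\beta=1$. Oracle lower bounds cannot test this suggestion, because every value of $\beta$ uses the same oracle. We therefore construct problems that are hard for a given $\beta$, whichever constant $\alpha$ and $\eta$ accompany it.

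## 2 Contributions

Define

$$\mu(\beta):=\big(1-|1-\beta|\big)_+,\qquad R_K(\beta):=\frac{K^{-1/3}}{\max\{\mu(\beta),\,K^{-1/12}\}} .$$

Our results concern Algorithm 1 below, with constant parameters, under Assumptions 1 and 2. All three parameters may depend on $K$.

First, we prove that in every norm and for every $\beta\in[0,1]$, no choice of $\alpha$ and $\eta$ makes the worst-case average gradient norm smaller than a constant times $R_K(\beta)$. The hard problems depend on a single linear functional of $x$.

Second, for the $\ell_\infty$ and spectral norms in dimension at least four, we extend the bound to $\beta\in[0,3]$ and to all iterates simultaneously. In particular, we locate a second loss of the fast rate at $\beta=2$.

Third, we show that $R_K(\beta)$ is attained in every norm, so both lower bounds are sharp, without logarithmic factors. Table 1 compares these results with earlier ones.

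| Work | Scale | Norm | Result |
|---|---|---|---|
| Pethick et al. (2025), Kovalev (2025) | $\beta=0$ | Arbitrary | $\mathcal O(K^{-1/4})$ |
| Khirirat et al. (2025) | $\beta=1-\alpha$ | Arbitrary | $\mathcal O(K^{-1/3})$ |
| **Theorem 1** | $\beta\in[0,1]$ | Arbitrary | $\Omega(R_K(\beta))$, average over iterates |
| **Theorem 2** | $\beta\in[0,3]$ | $\ell_\infty$, spectral | $\Omega(R_K(\beta))$, best iterate |
| **Theorem 3** | $\beta\in[0,3]$ | Arbitrary | $\mathcal O(R_K(\beta))$, average over iterates |

*Table 1: Gradient-norm rates for LMO-based momentum with correction scale $\beta$.*

## 3 Related Works

**Scaled corrections.** The gradient-difference correction is due to Cutkosky and Orabona (2019). Hessian corrections were studied by Salehkaleybar et al. (2022) and Tran and Cutkosky (2022). The scale was introduced in MARS (Yuan et al., 2024) and carried to Muon by Liu et al. (2025). The closest analysis that we know is by Chayti and Jaggi (2026), who bound the bias caused by the scale in a randomized transport method. Their fast tuning needs the scale to lie within $\mathcal O(K^{-1/3})$ of one, and for other fixed scales they use the $K^{-1/4}$ tuning. *Understanding MARS* (2026) identifies favorable problems on which a smaller scale helps. Our question concerns the worst case over the standard class.

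**Lower bounds.** Arjevani et al. (2020, 2023) and Sadiev et al. (2025) prove oracle lower bounds that explain the exponents $1/4$ and $1/3$. Tao et al. (2026) prove lower bounds for SignSGD and Muon. None of these distinguishes between correction scales.

**Ideas that we use.** Lemma 3 adapts the rare-large-gradient examples of Reddi et al. (2018) and Karimireddy et al. (2019). Lemma 4 is inspired by Brownian ratchets (Reimann, 2002). Lemma 1 views the method as quasi-hyperbolic momentum (Ma and Yarats, 2019) applied to a fully corrected estimator. Qian et al. (2025) also apply a second momentum to such an estimator. The summation argument for Theorem 3 is related to the Lyapunov analysis of Lion by Chen et al. (2024).

## 4 Problem Formulation

We minimize $f(x)=\mathrm E_\xi[f_\xi(x)]$ over $\mathbb R^d$, where each $f_\xi$ is twice continuously differentiable. We fix a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$, and positive constants $\Delta,L_0,\sigma_g,\sigma_H$.

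**Assumption 1.** The estimators $\nabla f_\xi$ and $\nabla^2f_\xi$ are unbiased, and for all $x,w$,

$$\mathrm E\|\nabla f_\xi(x)-\nabla f(x)\|_2^2\le\sigma_g^2,\qquad \mathrm E\|(\nabla^2f_\xi(x)-\nabla^2f(x))w\|_2^2\le\sigma_H^2\|w\|_2^2 .$$

**Assumption 2.** We have $f(0)-\inf f\le\Delta$, and $\|\nabla f(x)-\nabla f(y)\|_\star\le L_0\|x-y\|$ for all $x,y$.

Let $\mathcal P$ be the class of these problems. It is the class in Theorem 1 of Khirirat et al. (2025) with $L_1=0$. Our lower bounds therefore also hold under $(L_0,L_1)$-smoothness for every $L_1\ge0$.

### 4.1 LMO-based Methods with a Scaled Correction

Let $\mathrm{lmo}(m)\in\operatorname{argmin}_{\|s\|\le\eta}\langle m,s\rangle$, with $\mathrm{lmo}(0)=0$. For the $\ell_\infty$ norm we take $-\eta\operatorname{sign}(m)$, where $\operatorname{sign}(0)=0$. For the spectral norm we take $-\eta UV^\top$, where $U\Sigma V^\top$ is the compact singular value decomposition of $m$.

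> **Algorithm 1.** Choose $\alpha\in(0,1)$, $\beta\ge0$ and $\eta>0$. Set $x_0=0$ and $m_0=(\alpha+\beta)\nabla f_{\xi_0}(x_0)$. For $k\ge0$, draw a fresh sample $\xi_{k+1}$ and set
> $$x_{k+1}=x_k+\mathrm{lmo}(m_k),\qquad m_{k+1}=(1-\alpha)m_k+\beta D_{k+1}+\alpha\nabla f_{\xi_{k+1}}(x_{k+1}).$$
> **Variant 1:** $D_{k+1}=\nabla^2f_{\xi_{k+1}}\big(x_k+t_{k+1}(x_{k+1}-x_k)\big)(x_{k+1}-x_k)$, with an independent $t_{k+1}\sim\mathcal U(0,1)$.
>
> **Momentum variance reduction (MVR):** $D_{k+1}=\nabla f_{\xi_{k+1}}(x_{k+1})-\nabla f_{\xi_{k+1}}(x_k)$.

The names follow Khirirat et al. (2025). The initialization is what the MVR recursion produces from a zero momentum and a zero previous gradient. For $\beta=1-\alpha$, it is the usual $m_0=\nabla f_{\xi_0}(x_0)$.

## 5 Tight Rates for LMO-based Methods with a Scaled Correction

Each theorem holds for both variants. The positive constants $\kappa$, $C$ and $K_0$ depend only on the norm and on $\Delta,L_0,\sigma_g,\sigma_H$.

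**Theorem 1 (Lower bound in every norm).** Let $K\ge K_0$ and $\beta\in[0,1]$. For every $\alpha\in(0,1)$ and $\eta>0$, there is a problem in $\mathcal P$ on which Algorithm 1 satisfies

$$\frac1K\sum_{k<K}\mathrm E\|\nabla f(x_k)\|_\star\ \ge\ \kappa R_K(\beta).$$

**Theorem 2 (Lower bound for the sign and Muon oracles).** Consider the $\ell_\infty$ norm in dimension at least four, or the spectral norm on matrices with at least four rows and four columns. Let $K\ge K_0$ and $\beta\in[0,3]$. For every $\alpha\in(0,1)$ and $\eta>0$, there is a problem in $\mathcal P$ on which Algorithm 1 satisfies

$$\Pr\Big[\min_{k<K}\|\nabla f(x_k)\|_\star\ge\kappa R_K(\beta)\Big]\ \ge\ \kappa .$$

**Theorem 3 (Matching upper bound).** In any norm, let $K\ge K_0$ and $\beta\in[0,3]$. If $\mu(\beta)\ge K^{-1/12}$, choose $\eta=K^{-2/3}$ and $\alpha=\beta/(K^{2/3}-1)$. Otherwise, choose $\eta=K^{-3/4}$ and $\alpha=K^{-1/2}$. Then, on every problem in $\mathcal P$,

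$$\frac1K\sum_{k<K}\mathrm E\|\nabla f(x_k)\|_\star\ \le\ CR_K(\beta).$$

In the settings of Theorems 1 and 2, the tuned method thus needs

$$\Theta\big(\min\{\varepsilon^{-4},\ (\mu(\beta)\varepsilon)^{-3}\}\big)$$

samples to reach accuracy $\varepsilon$. No scale in these ranges improves on the full correction by more than a constant factor. On the other hand, the bias from Section 1 is not the true obstruction, since every fixed $\beta\in(0,2)$ keeps the exponent $1/3$. Theorem 2 also bounds $\min_k\mathrm E\|\nabla f(x_k)\|_\star$ from below, which is the criterion stated by Khirirat et al. (2025).

**Where the factor $1/\beta$ comes from.** For small $\beta$, the iterate can coast over ripples of slope $\varepsilon$ while losing only about $\eta\beta\varepsilon$ of function value per step (Lemma 5). The initial gap alone pays for $\varepsilon\approx1/(\beta\eta K)$. A larger stepsize does not remove this obstruction, because noise can then lift the iterate by about $\eta^{3/2}$ per step (Lemma 4). Together, the two effects give $\beta^{-1}\big(1/(\eta K)+\sqrt\eta\big)\gtrsim\beta^{-1}K^{-1/3}$.

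**Over-correction.** Near $\beta=2$, a short steep descent overcharges the momentum, which then drives the iterate up a long gentle slope. At $\beta=2$, the ascent recovers almost all of the descent (Lemma 6).

## 6 Conclusion

Under standard smoothness and with constant parameters, we have determined how the worst-case rate of LMO-based momentum depends on the correction scale. The answer is complete for $\beta\in[0,1]$ in every norm, and for $\beta\in[0,3]$ in the sign and Muon geometries. We have not treated time-varying schedules, the endpoint Hessian correction (Variant 2 of Khirirat et al.), or lower bounds for $\beta>1$ in the Euclidean norm. Our constants are far from optimized, and a worst-case bound does not exclude gains from damping on particular problems.

# Appendix

## A Notations

Throughout,

$$c:=\alpha+\beta\in(0,4),\qquad a:=\alpha/c\in(0,1],$$

and $g_k$ is the true gradient at $x_k$. For a sequence $(u_k)$, we write $\bar u_k:=\alpha\sum_{0\le i<k}(1-\alpha)^{k-1-i}u_i$. The constants $\kappa$ (small) and $C$ (large) may change between lines. They never depend on $K,\alpha,\beta,\eta$, and $K$ is always sufficiently large.

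Besides the inequalities of Hoeffding, Kolmogorov, Ville and Berry–Esseen, we use two classical facts.

- **Maximal ergodic inequality.** If $(Y_i)$ is stationary and nonnegative, then $\Pr[\sup_{k\ge1}k^{-1}\sum_{0\le i<k}Y_i>t]\le\mathrm EY_0/t$.
- **Harris inequality.** Two events that are increasing in the same independent real random variables are nonnegatively correlated.

## B Useful Lemmas

**Lemma 1.** (a) Let $v_0=\nabla f_{\xi_0}(x_0)$ and $w_0=0$, and define

$$v_{k+1}=(1-a)(v_k+D_{k+1})+a\nabla f_{\xi_{k+1}}(x_{k+1}),\qquad w_{k+1}=(1-a)w_k+am_k .$$

Then $cv_k=m_k-(1-c)w_k$. For noiseless MVR, $v_k=g_k$.

(b) For MVR with $f_\xi=f+h_\xi$, let $\zeta_0=c\nabla h_{\xi_0}(x_0)$ and $\zeta_k=c\nabla h_{\xi_k}(x_k)-\beta\nabla h_{\xi_k}(x_{k-1})$. Then

$$m_k=cg_k+(1-c)\bar g_k+\sum_{i=0}^k(1-\alpha)^{k-i}\zeta_i. \tag{1}$$

*Proof.* Both identities hold at $k=0$. Since $c(1-a)=\beta$ and $a-\alpha=(1-c)a$, induction gives

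$$cv_{k+1}=(1-a)\big(m_k-(1-c)w_k\big)+m_{k+1}-(1-\alpha)m_k=m_{k+1}-(1-c)w_{k+1}.$$

For (b), use $m_{k+1}=(1-\alpha)m_k+cg_{k+1}-\beta g_k+\zeta_{k+1}$ and $(1-\alpha)c-\beta=(1-c)\alpha$. ∎

A *block* is a family of smooth functions $F_\xi=F+h_\xi$ on $\mathbb R^q$, $q\le4$, where $\xi$ takes finitely many values and, everywhere,

$$F(0)=0,\quad \mathrm Eh_\xi=0,\quad \mathrm E\|\nabla h_\xi\|_2^2\le C,\quad \|\nabla F\|_2,\ \|\nabla^2F\|_2,\ \|\nabla^2h_\xi\|_2\le C .$$

It need not be bounded below. Its *run* is the run of Algorithm 1 with the sign oracle. Multiplying a block by a positive number does not change the iterates.

**Lemma 2.** Let $\eta\le1$. Suppose that $q=1$, or that the norm is one of those in Theorem 2. For every block and every constant $C_0$, there is a problem in $\mathcal P$ whose $k$-th iterate has gradient norm $\kappa\|\nabla F(x_k)\|_1$ whenever the run of the block satisfies $F(x_i)\ge-C_0$ for all $i\le k$.

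*Proof.* On the segments joining these iterates, $F\ge-C_1$ for a constant $C_1$. Choose a smooth function $\psi$ that is bounded below, equals the identity on $[-C_1-1,\infty)$, and has bounded first and second derivatives. Replacing $F_\xi$ by $\psi(F)+h_\xi$ preserves the derivative bounds and this part of the run.

If $q=1$, compose with $x\mapsto\langle u,x\rangle$, where $\|u\|_\star=1$. All momenta are then multiples $tu$, and $\langle u,\mathrm{lmo}(tu)\rangle=-\eta\operatorname{sign}t$. For the $\ell_\infty$ norm, use the first $q$ coordinates. For the spectral norm, use the first $q$ diagonal entries. All momenta are then diagonal, the oracle takes their entrywise sign, and the dual norm is the $\ell_1$ norm of the diagonal. Finally, multiply by a small constant to meet Assumptions 1 and 2. ∎

**Prescribing gradients on a lattice.** Fix a smooth map $\tau:[0,1]\to[0,1]$ that vanishes near $0$ and satisfies $\tau(1-t)=1-\tau(t)$, $0\le\tau'\le2$, and $\tau(t)=t$ on $[K^{-2},1-K^{-2}]$. For a sequence $(u_j)_{j\in\mathbb Z}$, define the smooth function $I[u]$ by $I[u](0)=0$ and

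$$I[u]'(\eta(j+t))=u_j+\tau(t)(u_{j+1}-u_j),\qquad t\in[0,1].$$

It changes by $\eta(u_j+u_{j+1})/2$ across cell $j$. Its first two derivatives are bounded by a constant if $|u_j|\le C$ and $|u_{j+1}-u_j|\le C\eta$. One-sided sequences are extended by a constant.

With one exception, treated separately in Step 3 of Appendix E, all our blocks are sums of terms $I[u](\ell(x))$. Here $\ell$ is linear, $\ell(x_k)\in\eta\mathbb Z$, and $\ell(x_k)$ changes by at most $\eta$ per step. For such a sum, the two variants produce the same $D_k$ whenever $t_k\in[K^{-2},1-K^{-2}]$. Their runs therefore agree outside an event of probability $2/K$, and **it suffices to analyze MVR**. For $q=1$ we write $x_k=\eta j_k$ and call $j_k$ the current *site*.

## C Blocks That Climb

**Lemma 3.** If $0<\theta\le\sqrt\alpha$, there is a block with $F(x)=\theta x$ such that, with probability at least $1/3$, $j_k\ge k/2$ for all $k$.

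*Proof.* Let $\xi\sim\mathrm{Bernoulli}(p)$ with $p=\alpha/100$, and let $h_\xi(x)=2\theta(\xi/p-1)x$. Then $\mathrm E(h_\xi')^2\le400$, and

$$m_k=(1-\alpha)m_{k-1}-\alpha\theta+200\,\theta\xi_k .$$

By the maximal ergodic inequality, with probability at least $0.99/2$ we have $\xi_0=0$ and $\sum_{i=1}^k\xi_i\le2pk$ for all $k$. On this event, $m_0<0$.

Let $\Phi_k=\log(1+(m_k)_+/\theta)$. If $\xi_k=1$, then $\Phi$ increases by less than $6$. If $\xi_k=0$, it does not increase. If moreover $m_k\ge0$, it decreases by at least $\alpha$, because $m_k+\theta=(1-\alpha)(m_{k-1}+\theta)$. Hence at most $2pk(1+6/\alpha)\le k/4$ indices $i\le k$ have $m_i\ge0$. All other steps go right. ∎

The next lemma reaches the level $\sqrt a+\eta/\sqrt a$, which can be much larger than $\sqrt\alpha$.

**Lemma 4 (Ratchet).** Suppose that $\eta\le1$ and

$$0<\theta\le K^{-1/4},\qquad\theta^2\le a+\eta^2/a,\qquad\max\{a,\ a\theta/\eta\}\le K^{-1/12}.$$

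There is a block with $q=1$ such that, with probability at least $\kappa$,

$$j_k\ge\kappa k\ \text{ and }\ F(x_k)\ge\kappa\eta\theta k\quad\text{for all }k\le K,\qquad\text{and}\qquad\sum_{k<K}|g_k|\ge\kappa\theta K .$$

*Proof.* The function is a gentle ascent, interrupted by short steep descents that the iterate cannot cross backwards.

**Step 1) Defining the block.** Set

$$\Lambda=\lceil\log^2K\rceil,\quad H=\theta\Lambda,\quad W=\Big\lceil\frac H{\min\{\eta,\theta/2000\}}\Big\rceil,\quad\lambda=10^4\Lambda W,\quad N=\Lambda^2\lambda .$$

For $b\in[\theta/2000,\theta/1000]$, let $F=I[u]$, where

$$u_j=b-H\big(1-\operatorname{dist}(j+W,\lambda\mathbb Z)/W\big)_+ .$$

Each period consists of a *plateau*, where $u_j=b$, followed by a *dip* whose *bottom* has $u_j=b-H$. Neighboring values differ by at most $\min\{\eta,b\}$. The sum of $b-u_j$ over one dip is $HW\le b\lambda/5$. The interval $(0,j]$ meets at most $2j/\lambda$ dips, so

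$$F(\eta j)\ge\eta bj/2\qquad(j\ge0). \tag{2}$$

The hypotheses give $aN\le C\Lambda^4K^{-1/12}\le K^{-1/13}$. In particular,

$$7aHN\le b/2 . \tag{3}$$

Put $s=\theta\sqrt a$, $s_1=\min\{s,a\}$ and $s_2=(s^2-s_1^2)^{1/2}\le\eta$. With independent uniform signs $\xi=(\xi',\xi'')$, define

$$h_\xi(x)=-\xi'\,\frac{s_1}a\,x-\xi''\,\frac{cs_2}{c+\beta}\,I[(-1)^j](x).$$

Its first two derivatives are bounded by constants.

For fixed signs and a fixed lattice path, (1) makes $m_k$ an affine function of $b$ with slope $1-(1-c)(1-\alpha)^k>0$. We choose $b$ outside a finite set so that $m_k\ne0$ for all $k\le K$. Every step then moves, and $j_k\equiv k\pmod 2$.

Let $z_k=g_k-m_k/c$. The iterate moves right if $z_k>g_k$, and left otherwise. By (1),

$$z_{k+1}=(1-\alpha)z_k-a(1-c)g_k+\nu_{k+1},\qquad\nu_k:=s_1\xi_k'+(-1)^ks_2\xi_k''\quad(k\ge1). \tag{4}$$

The $\nu_k$ are i.i.d., symmetric and bounded by $2s$. Their variance and their sub-Gaussian variance proxy are $s^2$. With probability $1/4$, independently of them, both initial signs are positive. We work on this event, on which $z_0\ge\min\{\theta/\sqrt a,1\}\ge3\theta$.

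**Step 2) Controlling the noise.** Extend $(\nu_k)$ to all $k\in\mathbb Z$ by independent copies. Define

$$S_{i,k}=\sum_{i<l\le k}\nu_l,\qquad M_k=\sup_{i\le k}\big(-S_{i,k}-a\theta(k-i)/2\big).$$

Since $\mathrm E\exp(-\nu_k/\theta)\le\exp(a/2)$, Ville's inequality gives $\Pr[M_k>t]\le\exp(-t/\theta)$. With Hoeffding's inequality and a union bound, the following event has probability $1-o(1)$:

$$M_k\le H/4\ \text{ and }\ |S_{i,k}|\le b/2\quad\text{for all }0\le i\le k\le K\text{ with }k-i\le N .$$

We work on this event too. While $|z_k|\le H$, the drift in (4) is at most $7aH$ per step. Thus (3) gives, for all times up to $K$,

$$|z_i|\le H/2\ \Longrightarrow\ |z_k-z_i|\le b\quad(i\le k\le i+N), \tag{5}$$

$$z_i\ge y\ \text{ and }\ |y|\le H/2\ \Longrightarrow\ z_{i+1}\ge y-b. \tag{6}$$

**Step 3) Averaging out the position.** Consider $N$ consecutive times at the first of which $z$ has a value $z_*\in[-H/2,H/2]$. Let $y=\min\{z_*,0\}$. By (5), during this window the iterate moves right from sites with $u_j<z_*-b$, and left from sites with $u_j>z_*+b$. We claim that

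$$\Big|\sum(g_k-y)\Big|\le3bN, \tag{7}$$

where the sum runs over the window.

A site with $u_j<y-2b$ is visited at most once, because the iterate moves right both from it and from its right neighbor. The visited sites meet at most $N/\lambda+2$ dips. The sum is therefore at least $-2bN-(N/\lambda+2)HW\ge-3bN$.

If $z_*\ge0$, each term is at most $b$. If $z_*<0$, the iterate cannot move right from a plateau or left from a bottom, so it is confined to at most $3\lambda$ sites. A site with $u_j>y+2b$ is visited at most once, because the iterate moves left both from it and from its left neighbor. The sum is then at most $2bN+3\lambda H\le3bN$. This proves (7).

Let $\phi(z)=-z$ for $z\le0$ and $\phi(z)=-cz$ for $z\ge0$. Then (4) reads

$$z_{k+1}-z_k=a\phi(z_k)-a(1-c)d_k+\nu_{k+1},\qquad d_k:=g_k-\min\{z_k,0\}.$$

Suppose that $|z_l|\le H/2$ for $i\le l<k$. Split this interval into windows and one remainder. By (5) and (7), $|\sum_{i\le l<k}d_l|\le4b(k-i)+2HN$. Using $|1-c|\le3$ and (3), we obtain

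$$z_k\ \ge\ z_i+S_{i,k}+a\sum_{i\le l<k}\big(\phi(z_l)-\theta/2\big)-b. \tag{8}$$

**Step 4) Showing that the iterate cannot fall back.** We prove by induction that

$$z_k\ge-2\theta-M_k\ge-H/2\qquad(k\le K). \tag{9}$$

Suppose that $z_k<-\theta$, and let $i-1$ be the last earlier time with $z_{i-1}\ge-\theta$. Then $z_i\ge-\theta-b$ by (6). On $[i,k)$ we have $-H/2\le z_l<-\theta$, and hence $\phi(z_l)\ge\theta$. So (8) gives $z_k\ge-\theta-2b-M_k$, as required.

By (9), the iterate never moves left from a bottom. Its net displacement over any time interval is therefore at least $-\lambda$ sites.

**Step 5) Showing that it often advances.** Let $n=\lfloor1/(20a)\rfloor$, and let $E_k$ be the event

$$M_{k-n}\le\theta,\qquad S_{k-n,k}\ge5\theta,\qquad\min_{k-n\le i\le k}S_{i,k}\ge-\theta .$$

The first condition has probability at least $1/2$ and is independent of the others. Since $n\to\infty$ and $ns^2/\theta^2\to1/20$, the second has probability at least $\kappa$ by the Berry–Esseen inequality. The third has probability at least $19/20$ by Kolmogorov's inequality. The last two conditions are increasing in the $\nu_l$, so the Harris inequality gives $p:=\Pr[E_k]\ge\kappa$.

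We claim that $E_k$ implies $z_k\ge\theta$. We may assume that $z_k<3\theta$. Note that $\phi(z)\ge-12\theta$ for $z\le3\theta$. If $z\ge3\theta$ at some time in $[\max\{0,k-n\},k)$, let $i-1$ be the last such time. Then (6) and (8) give

$$z_k\ge(3\theta-b)-\theta-\tfrac58\theta-b\ge\theta .$$

Otherwise $k>n$, because $z_0\ge3\theta$. In that case (9) and (8), with $i=k-n$, give $z_k\ge-3\theta+5\theta-\frac58\theta-b\ge\theta$.

The sequence $1-\mathbf 1_{E_k}$ is stationary. Apply the maximal ergodic inequality with $t=1-p/2$. With probability at least $p/2$, for every $k$, at least $pk/2$ of the events $E_0,\dots,E_{k-1}$ occur. All our events hold together with probability at least $\frac14(p/2-o(1))\ge\kappa$.

**Step 6) Counting the progress.** Call a maximal sequence of consecutive right moves in $[0,k)$ *long* if it has at least $N$ moves. By (5) and (6), the first $\min\{N,k\}$ moves go right. This settles $k\le N$, so let $k>N$.

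If $z_i\ge\theta$, then $z_l>b$ for all $l\ge0$ with $i-N\le l\le i$. Otherwise (5) and (9) would give $z_i\le2b$. Thus every such time $i<k$ belongs to a long sequence. The first long sequence starts at time zero, and each is followed by a net loss of at most $\lambda\le N/2$ sites before the next one, or before time $k$. Hence $j_k\ge pk/4$.

The bound on $F(x_k)$ follows from (2). Finally, the run visits the sites $0,\dots,j_K-1$ before time $K$, and at least half of them have $u_j=b$. ∎

## D Blocks That Descend Slowly

**Lemma 5 (Ripples).** Suppose that $c\le1/2$, $\alpha\le K^{-1/2}$, $\eta/a\le K^{1/4}$ and $\eta\le A\le\min\{K^{-1/4},\eta/\alpha\}$. Set $\omega=\eta/A$, $\rho=c+\alpha/\omega$ and $r=1-\alpha/\rho$. For $\chi\in\{\cos,\sin,0\}$, define

$$u_l=-A\big(\chi(\omega l)+10(\rho+r^l)\big),\qquad l\ge0 .$$

Then $|u_l|\le26A$ and $|u_{l+1}-u_l|\le11\eta$. Moreover, for $l\le K$,

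$$cu_l+(1-c)\bar u_l\le-cA,\qquad I[u](\eta l)\ge-C(\eta cAl+1). \tag{10}$$

In particular, by (1), the noiseless run on $I[u]$ has $j_k=k$.

*Proof.* The first two bounds follow from $\rho\le3/2$ and $1-r\le\omega$.

The average of $\rho+r^l$, in the sense of Appendix A, is at least $\rho(1-r^l)$. This follows by induction from

$$(1-\alpha)\rho(1-r^l)+\alpha(\rho+r^l)\ge\rho-r^l(\rho-\alpha)=\rho(1-r^{l+1}).$$

The average of $\chi(\omega l)$ has absolute value at most $\alpha l$. Summing a geometric series also bounds it by $2\alpha/\sin\omega\le3\rho$. It is therefore at most $3\min\{\alpha l,\rho\}\le6\rho(1-r^l)$ in absolute value. Since $1-c\ge1/2$ and $\rho\ge c$,

$$-\frac{cu_l+(1-c)\bar u_l}A\ge-c+10cr^l+2\rho(1-r^l)\ge c .$$

The partial sums of $\chi(\omega l)$ and of $r^l$ are at most $C\rho/\alpha=C(1/a+A/\eta)$. Hence

$$I[u](\eta l)\ge-C\big(\eta cAl+\alpha A^2l+A\eta/a+A^2\big).$$

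Each of the last three terms in the parentheses is at most one. ∎

**Lemma 6 (Zigzag).** Suppose that $c\ge3/2$, $\varepsilon\le K^{-1/4}$, $\varepsilon^4\le a\le\varepsilon^2$ and $\varepsilon^3\le\eta\le a/\varepsilon$. There is a noiseless block with $q=2$ whose run satisfies, for all $k$,

$$\|g_k\|_1\ge\kappa\varepsilon,\qquad F(x_k)\ge-C\eta\big(\mu(c)\varepsilon+\sqrt a\big)k-C .$$

*Proof.* We choose the momentum first, and then find a function that produces it.

**Step 1) Choosing the momentum.** Let $N=\lceil1/a\rceil$, $n=\lceil1/(10\varepsilon\sqrt a)\rceil$, $B=\varepsilon N/n$ and $\iota=B/(2n)$. The hypotheses give

$$n\le N/8,\qquad\varepsilon\le B\le C,\qquad\iota\le C\varepsilon^3\le C\sqrt a,\qquad\varepsilon n/N\le C\sqrt a .$$

Define $p_k=B(1-\operatorname{dist}(k,N\mathbb Z)/n)_+$. Any $N$ consecutive values sum to $\varepsilon N$. With $\hat w_0=0$, set

$$\hat m_k=p_k-\iota,\qquad\hat w_{k+1}=(1-a)\hat w_k+a\hat m_k,\qquad\gamma_k=\frac{\hat m_k+(c-1)\hat w_k}c .$$

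Then $|\hat w_k|\le C\varepsilon$, $|\gamma_k|\le CB$ and $|\gamma_{k+1}-\gamma_k|\le C\iota$.

Both $\hat m_k$ and $\hat w_k$ are at least $-\iota$. If $k\le n/2$, then $p_k\ge B/2$. If $k>n/2$, the preceding $\min\{k,N\}$ values of $p$ sum to at least $\varepsilon N/4$, so $\hat w_k\ge\kappa\varepsilon-\iota$. In both cases $\gamma_k\ge\kappa\varepsilon$.

**Step 2) Constructing the function.** Let $\sigma_k=-\operatorname{sign}\hat m_k$. This equals $-1$ if $\operatorname{dist}(k,N\mathbb Z)<n$, and $+1$ otherwise. Put $Y_k=\sum_{i<k}\sigma_i$ and $U_k=(k+Y_k)/2$. We seek

$$F(x,y)=I[P](x)+I[Q]\big(\tfrac{x+y}2\big)+I[E](y)$$

with gradient $(-\iota,\gamma_k)$ at the point $\eta(k,Y_k)$.

The maximal descents of $(Y_k)$ cover disjoint integer intervals, separated by at least $N-6n\ge N/4$. On each descent, including its endpoints, set $E_{Y_k}=\gamma_k$. Interpolate $E$ linearly between these intervals. Then set

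$$Q_{U_k}=2(\gamma_k-E_{Y_k}),\qquad P_k=-\iota-Q_{U_k}/2 .$$

This is consistent: $U_k$ is nondecreasing, and it repeats a value only during a descent, where the value assigned to $Q$ is zero. All three sequences are bounded by $C$ and have increments at most $C\iota\le C\eta$.

The gradient is as required. By (1), the first coordinate of the momentum stays negative. By Lemma 1(a) and induction, the second coordinate equals $\hat m_k$. Hence the run is $\eta(k,Y_k)$.

**Step 3) Bounding the descent.** Summing the changes across cells gives

$$F(x_k)\ge\eta\sum_{i<k}\sigma_i\gamma_i-C\eta\iota k .$$

We have $\sum_{i<k}\hat w_i=\sum_{i<k}\hat m_i-\hat w_k/a$, and at most $2n(k/N+1)$ of the first $k$ steps go down. Therefore,

$$
\begin{aligned}
c\sum_{i<k}\sigma_i\gamma_i&=-\sum_{i<k}|\hat m_i|+(c-1)\sum_{i<k}\hat w_i-2(c-1)\sum_{i<k,\ \sigma_i=-1}\hat w_i\\
&\ge(c-2)\sum_{i<k}p_i-C\sqrt a\,k-C\varepsilon/a .
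\end{aligned}
$$

To finish, use $\sum_{i<k}p_i\le\varepsilon(k+N)$, $(2-c)_+=\mu(c)$ and $\eta\varepsilon/a\le1$. ∎

## E Proof of Theorem 1

Let $\varepsilon=R_K(\beta)/8\le K^{-1/4}/8$. By Lemma 2, it suffices to find a scalar block whose run, with probability at least $\kappa$, accumulates $\sum|g_k|\ge\kappa\varepsilon K$ before time $K$ and before $F$ falls below $-C$. Steps 1 and 2 hold for all $\beta\in[0,3]$.

**Step 1) Treating four extreme tunings.**

(i) Suppose that $\eta\ge\varepsilon$. Take the bounded noiseless function $(\varepsilon/\omega)\sin(\omega x)$ with $\omega=2\pi\lceil\eta/\varepsilon\rceil/\eta$. Its second derivative is at most $4\pi$, and its derivative equals $\varepsilon$ on $\eta\mathbb Z$. All iterates of both variants lie on this lattice. We embed and rescale it as in Lemma 2, with no truncation. From now on, $\eta<\varepsilon$.

(ii) If $\alpha\ge\varepsilon^2$, use Lemma 3 with $\theta=\varepsilon$.

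(iii) If $\eta K\varepsilon\le1$, use the noiseless block $F(x)=-\varepsilon x$.

(iv) If $a\le\min\{\eta^2/\varepsilon^2,K^{-1/4}\}$, use Lemma 4 with $\theta=\varepsilon$. It applies because $\varepsilon^2\le\eta^2/a$ and $a\varepsilon/\eta\le\sqrt a\le K^{-1/8}$.

**Step 2) Describing the remaining tunings.** If none of (i)–(iv) applies, then

$$\varepsilon^3<\eta<\varepsilon,\qquad\alpha<\varepsilon^2,\qquad\eta/a\le K^{1/4},\qquad\mu(c)\varepsilon\le K^{-1/3}/4 . \tag{11}$$

The third bound holds because either $\eta/a<\varepsilon^2/\eta<K\varepsilon^3$ or $a>K^{-1/4}$. The fourth follows from $\mu(c)\le\mu(\beta)+\alpha\le2\max\{\mu(\beta),K^{-1/12}\}$.

If $c\ge1/2$, then $a<2\varepsilon^2<K^{-1/4}$. The failure of (iii) and (iv) then gives

$$2\varepsilon^2>a>\eta^2/\varepsilon^2>K^{-2}\varepsilon^{-4}. \tag{12}$$

For $c\in[1/2,3/2]$, (11) gives $\varepsilon\le K^{-1/3}/2$, which contradicts (12). Hence $c<1/2$ or $c>3/2$. For $\beta\le1$, only $c<1/2$ remains.

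**Step 3) Using ripples without a ratchet.** Set $\theta=c\varepsilon\le K^{-1/3}$. By (11), Lemma 5 applies with $A=\varepsilon$ and $\chi=\cos$. For any amplitude $A$ allowed in that lemma, $|u_l|\ge A(\cos\omega l)_+$ with $\omega\le1$, so

$$\sum_{l<l_0}|u_l|\ge\kappa Al_0\qquad\text{for every }l_0\ge1. \tag{13}$$

The run satisfies $F(x_k)\ge-C_2(\eta\theta k+1)$ for a constant $C_2$. If $\eta K\theta\le1$, we are done. We therefore assume

$$\eta>1/(K\theta)\ge K^{-2/3}\ge\theta^2 . \tag{14}$$

Suppose next that $a>K^{-1/12}$. Then $c=\alpha/a\le K^{-5/12}$, so $\theta\le K^{-2/3}\le\eta$. Add to $F$ the function

$$C_2\theta\Big(x-\frac\eta{2\pi}\sin\frac{2\pi x}\eta\Big).$$

Its first two derivatives are bounded, its derivative vanishes on the lattice, and it restores the bound $F(\eta k)\ge-C_2$. The MVR run is unchanged.

For Variant 1, while the run moves right, $D_k$ acquires the extra term $2\pi C_2\theta\sin(2\pi t_k)$. These terms are independent and centered. By Hoeffding's inequality, with probability $1-o(1)$ their contribution to every $m_k$, $k\le K$, is at most

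$$Cc\theta\sqrt{\log K/\alpha}=C\theta\sqrt{c\log K/a}<\theta .$$

This is less than the margin $cA=\theta$ in (10). The run still has $j_k=k$, and (13) completes this case.

**Step 4) Joining a ratchet to the ripples.** It remains to treat $a\le K^{-1/12}$. Lemma 4 applies, because (11) and (14) give

$$\theta^2\le\eta\le a+\eta^2/a,\qquad a\theta/\eta=\alpha\varepsilon/\eta\le K^{-1/12}.$$

We use the notation and the event from its proof. To make the ripples withstand the noise, we raise their amplitude to

$$A=\varepsilon(1+2\Lambda\sqrt c\,).$$

Since $\varepsilon\sqrt c=\sqrt{\theta\varepsilon}\le K^{-7/24}$, we have $A\le K^{-1/4}$. By (14), $\alpha A/\eta\le cK\varepsilon^3A\le c$. Thus Lemma 5 applies with this $A$, and

$$cA\ge2\sqrt c\,H,\qquad n_0:=\lceil A/\eta\rceil\le2/a .$$

Also $1/a\le K^{11/12}$ by (11) and (14), so both $n_0$ and $\lambda$ are $o(K)$.

We can therefore fix a bottom $J\ge\kappa K$ that, on the event of Lemma 4, is first reached at a time $T\le K/2$. Keep the ratchet profile up to site $J$. Over the next $n_0$ cells, interpolate linearly from $b-H$ to the first value of the ripple profile, which is at most $-10A\le b-H$. Continue with the ripple profile for $\chi=\cos$. Keep $h_\xi$ unchanged. This defines a block whose run agrees with the ratchet run up to time $T$.

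As long as the iterate has moved right since time $T$, (4) gives

$$m_{T+l}=cu_{J+l}+(1-c)\alpha\sum_{i<l}(1-\alpha)^{l-1-i}u_{J+i}-c(1-\alpha)^lz_T-cZ_{T,l},$$

where $Z_{T,l}=\sum_{i=1}^l(1-\alpha)^{l-i}\nu_{T+i}$. For fixed indices, $Z_{T,l}$ is sub-Gaussian with variance proxy $\theta^2\min\{al,1/c\}$. By a union bound, with probability $1-o(1)$,

$$|Z_{T,l}|\le\frac H8\sqrt{\min\{al,1/c\}}\qquad\text{for all }T,l\le K .$$

Recall from (9) that $z_T\ge-H/2$. For $l\le n_0$, we obtain $m_{T+l}\le c(b-H+H/2+H/4)<0$. For $l>n_0$, we discard the negative terms that come from the interpolation and apply (10):

$$m_{T+l}\le-cA+cH/2+\sqrt c\,H/8<0 .$$

So the iterate keeps moving right.

Up to time $T$ we have $F\ge0$, and $F(x_T)\ge\kappa\eta c\varepsilon K$ by (2). The interpolation lowers $F$ by at most $CA\eta n_0\le C$, and $l$ ripple steps lower it by at most $C(\eta cAl+1)$. Take $l_0=\lceil\kappa'K\varepsilon/A\rceil$ for a small constant $\kappa'$. Then $T+n_0+l_0\le K$, and $F\ge-C$ up to that time. By (13), these steps contribute at least $\kappa Al_0\ge\kappa\kappa'\varepsilon K$ to $\sum|g_k|$. ∎

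*Remark.* Theorem 1 also holds with $m_0=\nabla f_{\xi_0}(x_0)$. In Lemma 3 we still have $m_0<0$. In Lemma 4 we still have $z_0\ge3\theta$, and $m_k$ still has positive slope in $b$. In Step 3 the momentum only acquires the negative term $(1-c)(1-\alpha)^ku_0$.

## F Proof of Theorem 2

Keep $\varepsilon=R_K(\beta)/8$. The sign oracle acts coordinatewise, so blocks on disjoint coordinates run independently.

**Step 1) Pairing two blocks.** Suppose that a scalar block $F_1$ has value at least $\kappa\eta\theta k$ at every time $k\le K$, with probability at least $\kappa$. Suppose also that a noiseless block $F_2$ on at most three coordinates satisfies

$$\|g_k\|_1\ge\kappa\varepsilon,\qquad F_2(x_k)\ge-C(\eta\theta k+1)\qquad(k\le K). \tag{15}$$

For a small constant $\kappa'$, the run on $F_1+\kappa'F_2$ then stays above $-C$, and all its gradients have $\ell_1$ norm at least $\kappa\kappa'\varepsilon$. Lemma 2 gives the theorem. If $\eta K\theta\le1$, the block $F_2$ suffices on its own.

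**Step 2) Treating the extreme tunings.** In cases (i)–(iii) of Appendix E, every gradient already has size $\varepsilon$. In case (iv), pair the ratchet at level $\theta=\varepsilon$ with $F_2(y)=-\varepsilon y$.

**Step 3) Choosing the descending block.** In all other cases (11) holds, and $c<1/2$ or $c>3/2$. Set $\theta=\max\{\mu(c)\varepsilon,\sqrt\alpha\}$.

If $c<1/2$, place the three profiles of Lemma 5, with $A=\varepsilon$, on three coordinates. Two of them differ from the third by $\varepsilon|\cos\omega k|$ and $\varepsilon|\sin\omega k|$. Hence $\|g_k\|_1\ge\varepsilon/2$, and (10) gives (15).

If $c>3/2$, then (11) and (12) give $\varepsilon^4\le a\le\alpha\le\varepsilon^2$ and $\varepsilon^3\le\eta\le a/\varepsilon$. Lemma 6 gives (15).

**Step 4) Choosing the climbing block.** If $\theta=\sqrt\alpha$, use Lemma 3. Otherwise $\theta=\mu(c)\varepsilon\le K^{-1/3}$, and we may assume that $\eta K\theta>1$. Then $\theta^2\le\eta\le a+\eta^2/a$. Since $\mu(c)\le c$, we also have $a\le\theta^2/c\le\theta\varepsilon$, and hence $a\theta/\eta\le\varepsilon$. Lemma 4 applies. ∎

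## G Proof of Theorem 3

Let $W_{k+1}=D_{k+1}-(g_{k+1}-g_k)$ and $V_k=\nabla f_{\xi_k}(x_k)-g_k$. These are martingale differences with $\mathrm E\|W_k\|_2^2\le C\eta^2$ and $\mathrm E\|V_k\|_2^2\le C$. For Variant 1, this follows by averaging over $t_k$ and using Assumptions 1 and 2. For MVR, write $D_k$ as an integral of Hessian-vector products and apply Jensen's inequality. Let $s_k=\mathrm{lmo}(m_k)$. All sums below run over $0\le k<K$.

**Step 1) Proving a summed descent inequality.** Suppose that $c<2$, and use Lemma 1(a). Since $w_0=0$, we have $\sum\|w_k\|_\star\le\sum\|m_k\|_\star$. Therefore,

$$c\sum\langle v_k,s_k\rangle\le-\eta\mu(c)\sum\|m_k\|_\star,\qquad c\sum\|v_k\|_\star\le2\sum\|m_k\|_\star .$$

Let $e_k=v_k-g_k$. Smoothness gives $f(x_{k+1})\le f(x_k)+\langle v_k,s_k\rangle+\eta\|e_k\|_\star+L_0\eta^2/2$. Summing, we obtain

$$\frac{\mu(c)}{2K}\sum\|g_k\|_\star\le\frac\Delta{\eta K}+\frac{L_0\eta}2+\frac2K\sum\|e_k\|_\star . \tag{16}$$

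**Step 2) Bounding the error term.** We have $e_{k+1}=(1-a)(e_k+W_{k+1})+aV_{k+1}$. Orthogonality of martingale differences and equivalence of norms give

$$\mathrm E\|e_k\|_\star\le C\big((1-a)^k+\sqrt a+\eta/\sqrt a\big).$$

If $\mu(\beta)\ge K^{-1/12}$, the stated parameters give $a=\eta=K^{-2/3}$ and $\mu(c)\ge\mu(\beta)-\alpha\ge\mu(\beta)/2$. Then (16) yields the bound $CK^{-1/3}/\mu(\beta)$.

**Step 3) Treating the remaining scales.** The error $\tilde e_k=m_k-g_k$ satisfies

$$\tilde e_{k+1}=(1-\alpha)\tilde e_k+(c-1)(g_{k+1}-g_k)+\beta W_{k+1}+\alpha V_{k+1}.$$

Since $\|g_0\|_\star\le\sqrt{2L_0\Delta}$, this gives $\mathrm E\|\tilde e_k\|_\star\le C((1-\alpha)^k+\eta/\alpha+\sqrt\alpha)$. Also $\langle g_k,s_k\rangle\le-\eta\|g_k\|_\star+2\eta\|\tilde e_k\|_\star$. Summing the smoothness inequality, we find

$$\frac1K\sum\mathrm E\|g_k\|_\star\le C\Big(\frac1{\eta K}+\frac1{\alpha K}+\frac\eta\alpha+\sqrt\alpha\Big).$$

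For $\eta=K^{-3/4}$ and $\alpha=K^{-1/2}$, this is at most $CK^{-1/4}$. ∎
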